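# The Exact Step-Size Threshold of Arimoto's Algorithm for Error and Strong Converse Exponents in Channel Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arimoto's algorithm optimizes Gallager's $E_0$-function with a slope parameter $\rho\in(-1,0)\cup(0,\infty)$. We over-relax its update of the backward channel with a constant step size $\gamma>1$. We then determine when the optimal value is reached on every finite discrete memoryless channel, from every initial backward channel with the support of the channel. For $\rho>0$, this holds if and only if $\gamma\le 1+\min\{\rho,1/\rho\}$ and $\gamma<2$. For $-1<\rho<0$, it holds for no $\gamma>1$. Above these thresholds, and for $\rho\ne1$, we construct strictly positive channels on which the algorithm, started at or near the uniform input, never returns more than an arbitrarily small fraction of the true value. An algorithm that Jitsumatsu and Oohama studied for the strong converse exponent is the case $\gamma=1+\rho$. For $0<\rho<1$, we prove that it converges to a saddle point of Csiszár and Körner's minimax problem for the error exponent. Its step size lies exactly on the threshold. The negative result for $-1<\rho<0$ carries over to lossy source coding.

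## I. Introduction

The Arimoto–Blahut algorithm [1], [2] computes the capacity by updating an input distribution and a backward channel in turn. Arimoto [3] extended it to Gallager's $E_0$-function. A positive slope $\rho$ gives the random coding and sphere-packing exponents, and a negative slope gives the strong converse exponent. Further algorithms for negative $\rho=-\lambda$ were later derived from information-theoretic forms of that exponent [4], [5].

Jitsumatsu and Oohama [6] compared these algorithms. They singled out one member of the family in [5], their Algorithm 3, and proved its convergence for positive $\lambda$ [6, Theorem 2]. Their argument does not carry over to Csiszár and Körner's error exponent, which is a minimax rather than a minimum. They list an algorithm for its saddle point as an open problem.

This paper determines how far that convergence theorem can be extended, both in the slope and in the length of the step. We consider a relaxation of Arimoto's algorithm with step size $\gamma$. Arimoto's algorithm is $\gamma=1$, and Algorithm 3 of [6] is $\gamma=1+\rho$. When the iteration is started from an input distribution, Tridenski and Zamir's algorithm [4] is $\gamma=-\rho$. Table I summarizes the results.

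**Table I.** Convergence to the optimal value on every channel, from every admissible initial point.

| Slope | Convergent step sizes $\gamma>1$ | Algorithm 3 of [6] |
|---|---|---|
| $-1<\rho<0$ | none | converges [6] |
| $0<\rho<1$ | $\gamma\le1+\rho$ | converges, and lies on the threshold |
| $\rho=1$ | $\gamma<2$ | can fail |
| $\rho>1$ | $\gamma\le1+1/\rho$ | can fail |

For the strong converse exponent, the step sizes $\lambda$ and $1-\lambda$ can therefore be raised to Arimoto's value $1$ and no further. For the error exponent, Arimoto's step can be lengthened on all channels at once. The saddle point itself can also be recovered from the limit of Arimoto's algorithm by duality [7, Problem 10.24]. What is new is that the iteration of [6] reaches it directly for $0<\rho<1$, with the longest constant step that always works.

Longer steps have been studied for the capacity by Matz and Duhamel [8] and Ramakrishnan et al. [9], and Yu [10] gave a related acceleration. Their guaranteed gains depend on the channel. Chu and Li [11] recover Arimoto's algorithm, with its usual step, in a mirror-descent framework. Kamatsuka et al. [12] found Arimoto's algorithm numerically fastest among several algorithms for negative $\rho$. For similar multiplicative updates in tomography and matrix factorization, local stability is known for step sizes below $2$ [13], [14]. Févotte and Idier [15] proved descent for certain steps beyond the minimizer of a surrogate function. To our knowledge, neither direction of the threshold $1+\min\{\rho,1/\rho\}$ has been published for general $\rho$.

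The positive result rests on an identity showing that Arimoto's function of the backward channel increases at every step. The negative results use stable cycles. Cycles have served as certificates of nonconvergence for the heavy-ball method [16] and for a matrix scaling algorithm [17]. Ours are built with the standard device of exponentially scaled entries, under which sums behave like maxima.

All results concern constant step sizes and $\rho\neq0$, and the alphabets of the examples depend on the parameters. Section II gives the definitions. Section III proves convergence, and Section IV constructs the examples. Section V treats lossy source coding. Three lemmas are proved in the appendices.

## II. Definitions of exponent functions and the relaxed algorithm

### A. Exponent functions

Let $W$ be a channel with finite alphabets $\mathcal X$ and $\mathcal Y$, in which every output can occur. We write $i,k$ for inputs and $j$ for outputs. Fix a cost $c(i)\ge0$, a multiplier $\nu\ge0$, and $\rho\in(-1,0)\cup(0,\infty)$. Logarithms are natural.

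**Definition 1.** Put $B_{ij}=\{W(j|i)\mathrm e^{\rho\nu c(i)}\}^{1/(1+\rho)}$. For a nonnegative vector $p$, not necessarily normalized, define
$$
Z_j(p)=\sum_i p_iB_{ij},\qquad F(p)=\sum_j Z_j(p)^{1+\rho},\qquad g_i(p)=\sum_jB_{ij}Z_j(p)^\rho .
$$
For a distribution $P$, Gallager's function is $E_0^{(\rho,\nu)}(P|W)=-\log F(P)$. We set
$$
I_\rho(P)=\frac1\rho E_0^{(\rho,\nu)}(P|W),\qquad C=\max_P I_\rho(P),\qquad K=\mathrm e^{C}.
$$

**Definition 2.** For $\rho>0$, an input distribution $P$, and a channel $V$, define
$$
\Theta(P,V)=D(V\|W|P)+\rho I(P,V)-\rho\nu\,\mathrm E_P[c(X)].
$$

The problem $\max_P\min_V\Theta(P,V)$ is the parametric form of Csiszár and Körner's exponent [6, Section IV].

### B. The relaxed algorithm

Write $\pi_{ij}=\hat p_{X|Y}(i|j)$ for a backward channel. We call $\pi$ *admissible* if $\pi_{ij}>0$ exactly when $W(j|i)>0$. All formulas involving $\pi$ are restricted to these pairs.

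**Algorithm R($\gamma$).** Choose an admissible $\pi^{[0]}$. At time $t=0,1,2,\dots$, with $\pi=\pi^{[t]}$, compute
$$
r_i=\Big(\sum_j\pi_{ij}^{-\rho}B_{ij}^{1+\rho}\Big)^{-1/\rho},\qquad
q_{ij}=\pi_{ij}\Big(\frac{r_iB_{ij}}{\pi_{ij}}\Big)^{1+\rho},\qquad S=\sum_ir_i, \tag{1}
$$
$$
\pi^{[t+1]}_{ij}=\frac{\pi_{ij}^{1-\gamma}(r_iB_{ij})^\gamma}{\sum_k\pi_{kj}^{1-\gamma}(r_kB_{kj})^\gamma}. \tag{2}
$$
Output the value $\log S$ and the distributions $q_X(i)=r_i/S$ and $q_{Y|X}(j|i)=q_{ij}/r_i$.

Note that $\sum_jq_{ij}=r_i$. We put $Q_j=\sum_iq_{ij}$, and a prime denotes the next iteration. The number $\rho\log S$ is the function $A^{(\rho,\nu)}(\pi|W)$ of [6]. For $\gamma=1+\rho$, (2) reads $\pi'_{ij}=q_{ij}/Q_j$, which is Algorithm 3 of [6] with $\lambda=-\rho$.

**Lemma 1** (Arimoto [3]). We have $\log S\le I_\rho(q_X)\le C$.

*Proof:* Under $\pi_{\cdot j}$, the variable $r_iB_{ij}/\pi_{ij}$ has mean $Z_j(r)$ and $(1+\rho)$-th moment $Q_j$. Jensen's inequality gives $F(r)\le S$ for $\rho>0$ and $F(r)\ge S$ for $\rho<0$. Now use $F(q_X)=F(r)/S^{1+\rho}$. ∎

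We say that the algorithm is *started from the input* $p>0$ if $\pi^{[0]}_{ij}=p_iB_{ij}/Z_j(p)$. This form is preserved by (2), and the algorithm becomes
$$
r_i=p_i\,g_i(p)^{-1/\rho},\qquad p'_i\propto p_i\,g_i(p)^{-\gamma/\rho}. \tag{3}
$$
At an optimum of full support, the Jacobian of (3) in the variables $\log p_i$ is $\mathrm{Id}-\gamma\Pi$, modulo constant vectors. Here $\Pi_{ik}=\sum_jq_{Y|X}(j|i)q_{X|Y}(k|j)$ has its eigenvalues in $[0,1]$. A larger $\gamma$ thus speeds up the slow modes, and linearization shows no instability for $\gamma<2$.

## III. Convergence for the channel-coding error exponent

**Theorem 1.** Let $\rho>0$, $1<\gamma\le1+\min\{\rho,1/\rho\}$, and $\gamma<2$. For any $W$, $c$, $\nu$ and any admissible $\pi^{[0]}$, Algorithm R($\gamma$) has the following properties.

(a) $\log S^{[t]}$ is nondecreasing, and $C-\log S^{[t]}=o(1/t)$.

(b) $(q_X^{[t]},q_{Y|X}^{[t]})$ converges to a saddle point of $\Theta$.

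The rate in (a) is for a fixed channel and initial point. We do not claim that it is uniform.

Throughout this section we assume the hypotheses of Theorem 1, and we put
$$
\varepsilon=\gamma-1\in(0,1),\qquad \theta=\frac{\gamma}{1+\rho}.
$$
The upper bounds on $\gamma$ say that $\theta$ and $1-\rho\theta$ both lie in $[0,1]$, and that at least one of them lies in $(0,1)$.

### A. A monotonicity identity

Let $\mathrm E_j$ denote the average over $i$ under $\pi_{\cdot j}$. Put $\xi_{ij}=q_{ij}/(Q_j\pi_{ij})$, so that $\mathrm E_j[\xi]=1$. Let $\chi(z)=z^{-\rho}-1+\rho(z-1)$. This function is convex and nonnegative, and it vanishes only at $z=1$.

**Lemma 2.** We have
$$
\rho(S'-S)=\sum_ir_i\,\chi\Big(\frac{r_i'}{r_i}\Big)+\sum_jQ_j\Big\{1-\mathrm E_j[\xi^{1-\rho\theta}]\,\big(\mathrm E_j[\xi^\theta]\big)^\rho\Big\}, \tag{4}
$$
and every term on the right is nonnegative.

*Proof:* By (1) and (2),
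$$
\frac{\pi'_{ij}}{\pi_{ij}}=\frac{\xi_{ij}^\theta}{\mathrm E_j[\xi^\theta]},\qquad
\frac{q'_{ij}}{q_{ij}}=\Big(\frac{r_i'}{r_i}\Big)^{1+\rho}\Big(\frac{\pi_{ij}}{\pi'_{ij}}\Big)^{\rho}. \tag{5}
$$
Hence
$$
\sum_ir_i\Big(\frac{r_i}{r_i'}\Big)^\rho
\overset{\rm(a)}=\sum_{i,j}q_{ij}\Big(\frac{\pi_{ij}}{\pi'_{ij}}\Big)^\rho
\overset{\rm(b)}=\sum_jQ_j\,\mathrm E_j[\xi^{1-\rho\theta}]\big(\mathrm E_j[\xi^\theta]\big)^\rho .
$$
Step (a) uses the definition of $r'_i$, and step (b) uses (5). Rearranging gives (4). Both moments are at most $1$ by Jensen's inequality, because their orders lie in $[0,1]$. ∎

By Lemmas 1 and 2, $S^{[t]}$ increases to a limit $S_\infty\le K$, and every term in (4) tends to zero.

**Lemma 3.** Along any sequence of times $t\to\infty$, the following hold.

(a) If $Q_j$ is bounded away from $0$, then $\mathrm E_j[\xi^\theta]\to1$.

(b) If $q_{ij}$ is bounded away from $0$, then $\xi_{ij}\to1$.

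(c) $q'_{ij}-q_{ij}\to0$ for all $i,j$.

*Proof:* If $Q_j$ is bounded away from $0$, both moments in (4) tend to $1$. This gives (a).

Let $a\in(0,1)$ be the order of one of these moments. The function $az+1-a-z^a$ is at least a positive multiple of $\min\{|z-1|,|z-1|^2\}$ for $z\ge0$. Therefore $\mathrm E_j|\xi-1|\to0$. In case (b), $\pi_{ij}\xi_{ij}\ge q_{ij}/K$ is bounded away from $0$, while $\pi_{ij}|\xi_{ij}-1|\to0$. This gives (b).

In case (b) we also have $r'_i/r_i\to1$ by (4), so $q'_{ij}/q_{ij}\to1$ by (5). It follows that $(q_{ij}-q'_{ij})^+\to0$ for every pair, with no condition on $q_{ij}$. Since $\sum_{i,j}(q'_{ij}-q_{ij})=S'-S\to0$, we obtain (c). ∎

### B. Optimality of the limit

Define unnormalized vectors by $p^{[0]}_i=1$ and $p'_i=p_ix_i^\gamma$, where $x_i=r_i/p_i$. By induction in (2), $\pi^{[t]}_{ij}$ is proportional, as a function of $i$, to
$$
p_i^{[t]}B_{ij}\big(\pi^{[0]}_{ij}/B_{ij}\big)^{(-\varepsilon)^t}.
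$$
Write $\doteq$ for equality up to a factor $\mathrm e^{O(\varepsilon^t)}$. Then
$$
\pi_{ij}\doteq \frac{p_iB_{ij}}{Z_j(p)},\qquad x_i\doteq g_i(p)^{-1/\rho}. \tag{6}
$$

**Lemma 4.** The sequence $p^{[t]}$ is bounded, $F(p^{[t]})\to S_\infty$, and $\liminf_t\sum_ip_i^{[t]}\ge S_\infty$.

The proof is in Appendix A.

*Proof of Theorem 1:*

*Step 1: the limit is optimal.* Let $P^\circ$ maximize $I_\rho$, so that $F(P^\circ)=K^{-\rho}$. Hölder's inequality gives
$$
\sum_iP^\circ_ig_i(p)=\sum_jZ_j(P^\circ)Z_j(p)^\rho\le\big(F(p)/K\big)^{\rho/(1+\rho)}.
$$
By (6) and Jensen's inequality,
$$
\sum_iP_i^\circ\log\frac{p'_i}{p_i}\ge\frac{\gamma}{1+\rho}\log\frac K{F(p)}-O(\varepsilon^t).
$$
If $S_\infty<K$, then $\sum_iP_i^\circ\log p_i^{[t]}\to\infty$, contrary to Lemma 4. Thus $S_\infty=K$.

Consider the concave function $\Psi(p)=\sum_ip_i-F(p)/(1+\rho)$ on $p\ge0$. Its partial derivatives are $1-g_i(p)$. Optimizing the scale of $p$ shows that its maximum is $\Psi^*=\rho K/(1+\rho)$, and that its maximizers are $K$ times the maximizers of $I_\rho$.

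By strict convexity of $z^{1+\rho}$, all maximizers share the same vector $Z^*$, and hence the same $g^*$. Moreover $g_i^*\ge1$, with equality on the support of any maximizer. Lemma 4 gives $\Delta_t:=\Psi^*-\Psi(p^{[t]})\to0$. So every limit point of $p^{[t]}$ is a maximizer, and $g(p^{[t]})\to g^*$.

*Step 2: convergence of $p^{[t]}$ and the rate.* Put $\ell_i=-\rho^{-1}\log g_i(p)$. It has a finite nonpositive limit, and $p'_i\doteq p_i\mathrm e^{\gamma\ell_i}$. We have $F(p)=\sum_ip_ig_i$. The usual Jensen majorization (see, e.g., [15]) gives $F(p\,\mathrm e^{\gamma\ell})\le\sum_ip_ig_i\mathrm e^{\gamma(1+\rho)\ell_i}$. Therefore
$$
\Delta_t-\Delta_{t+1}\ge\sum_ip_i\,b(\ell_i)-O(\varepsilon^t),\qquad
b(\ell)=\int_{\gamma\ell}^0\mathrm e^z\big(\mathrm e^{\rho(z-\ell)}-1\big)\,\mathrm dz .
$$
Near $0$, we have $b(\ell)=\rho\gamma(1-\gamma/2)\ell^2+O(|\ell|^3)$. For $\ell<0$, the integrand is at least $\rho\mathrm e^\ell(z-\ell)$, so $b(\ell)\ge\rho\gamma(1-\gamma/2)\mathrm e^\ell\ell^2$. Hence, for some $c_0>0$ and all large $t$,
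$$
\Delta_t-\Delta_{t+1}\ge c_0\sum_ip_i\ell_i^2-O(\varepsilon^t). \tag{7}
$$
In particular, $\sum_ip_i\ell_i^2$ is summable over $t$.

Let $p^*$ be a limit point, and put $D_t=\sum_i\{p_i^*\log(p_i^*/p_i^{[t]})-p_i^*+p_i^{[t]}\}\ge0$. Then
$$
\begin{aligned}
D_t-D_{t+1}&=\gamma\sum_ip_i^*\ell_i-\sum_ip_i(\mathrm e^{\gamma\ell_i}-1)+O(\varepsilon^t)\\
&\overset{\rm(a)}\ge\frac\gamma\rho\sum_i(p_i^*-p_i)(1-g_i)-O\Big(\sum_ip_i\ell_i^2+\varepsilon^t\Big)\\
&\overset{\rm(b)}\ge\frac\gamma\rho\Delta_t-O\Big(\sum_ip_i\ell_i^2+\varepsilon^t\Big).
\end{aligned}
$$
Step (a) uses $\ell_i\ge(1-g_i)/\rho$ and $\mathrm e^{\gamma\ell_i}-1=\gamma(1-g_i)/\rho+O(\ell_i^2)$. Step (b) uses the concavity of $\Psi$.

The error terms are summable, so $D_t$ converges and $\sum_t\Delta_t<\infty$. Since $D_t\to0$ along a subsequence, $p^{[t]}\to p^*$. By (7), the summable sequence $\Delta_t+c_1\varepsilon^t$ is eventually nonincreasing for a suitable $c_1>0$. Thus $\Delta_t=o(1/t)$. Finally,
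$$
S\doteq\sum_ip_ig_i^{-1/\rho}\ge\sum_ip_i\Big(1+\frac{1-g_i}\rho\Big)=K-\frac{1+\rho}\rho\Delta_t ,
$$
which proves (a).

*Step 3: the saddle point.* By (1) and (6),
$$
q_X\to P^*=p^*/K,\qquad q_{Y|X}(j|i)\to V^*(j|i)=B_{ij}(Z_j^*)^\rho/g_i^* .
$$
With the minimum taken over output distributions $\hat Q$, we have
$$
\Theta(P,V)=\min_{\hat Q}\sum_{i,j}P_iV(j|i)\log\frac{V(j|i)^{1+\rho}}{B_{ij}^{1+\rho}\hat Q_j^{\rho}} .
$$
The choice $\hat Q_j=(Z_j^*)^{1+\rho}/K$ gives $\Theta(P,V^*)\le\rho C-(1+\rho)\sum_iP_i\log g_i^*\le\rho C$ for every $P$. For every $V$, Jensen's and Hölder's inequalities give
$$
\Theta(P^*,V)\ge\min_{\hat Q}\Big\{-(1+\rho)\log\sum_jZ_j(P^*)\hat Q_j^{\rho/(1+\rho)}\Big\}\ge-\log F(P^*)=\rho C .
$$
This proves (b). ∎

## IV. Channels on which larger step sizes fail

Define
$$
\gamma^*(\rho)=\begin{cases}1,&-1<\rho<0,\\ 1+\min\{\rho,1/\rho\},&\rho>0.\end{cases}
$$

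**Theorem 2.** Let $\rho>-1$, $\rho\notin\{0,1\}$, $\gamma>\gamma^*(\rho)$, and $0<\delta<1$. There is a channel with strictly positive transition probabilities, zero cost, and $C>0$, which has the following property. If Algorithm R($\gamma$) is started from the uniform input, or from any input close enough to it, then
$$
\log S^{[t]}\le I_\rho(q_X^{[t]})\le\delta C\qquad\text{for all }t\ge0 .
$$
For $\rho>0$, we can require in addition that $C\ge1/\delta$ and $I_\rho(q_X^{[t]})\le\delta$.

In both constructions below, $q_X^{[t]}$ is concentrated on one input, which moves around a cycle.

### A. A stability lemma

Let $\mathcal X$ contain $\mathbb Z_n$. A time $t$, taken modulo $n$, also names an input. Consider a sequence of channels on fixed alphabets, indexed by $L\to\infty$. For each $L$, suppose we are given positive vectors $\bar p(t)$ and $\bar g(t)$, $t\in\mathbb Z_n$, with
$$
\bar p(t+1)\propto\bar p(t)\,\bar g(t)^{-\gamma/\rho}. \tag{8}
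$$
Products and powers of vectors are componentwise. Put $\bar r(t)=\bar p(t)\bar g(t)^{-1/\rho}$.

**Lemma 5.** Suppose there are numbers $\omega_i(t)\in[0,1/\gamma)$ such that, uniformly for bounded $v\in\mathbb R^{\mathcal X}$,
$$
\frac{g_i(\bar p(t)\mathrm e^v)}{\bar g_i(t)}\longrightarrow(1-\omega_i(t))\mathrm e^{\rho v_t}+\omega_i(t)\mathrm e^{\rho v_i}. \tag{9}
$$
Draw an edge $i\to t$ whenever $\omega_i(t)>0$, and suppose that $0$ is reachable from every input.

Then, for every large $L$, there is a neighborhood of $\bar p(0)$ from which (3) satisfies
$$
\frac{q_X^{[t]}(i)}{q_X^{[t]}(t)}\le2\,\frac{\bar r_i(t)}{\bar r_t(t)}\qquad\text{for all }i\text{ and all }t\ge0. \tag{10}
$$
The same holds for all channels close enough to the $L$-th one.

*Proof:* Write $p^{[t]}\propto\bar p(t)\mathrm e^v$. We regard $v$ modulo constant vectors, with the norm $\max_iv_i-\min_iv_i$. By (8) and (9), the update of $v$ converges locally uniformly to
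$$
\Phi_t(v)_i=v_i-\frac\gamma\rho\log\big\{1-\omega_i(t)+\omega_i(t)\mathrm e^{\rho(v_i-v_t)}\big\}.
$$
This map fixes $0$. Its derivative there sends $v_i$ to $(1-\gamma\omega_i(t))v_i+\gamma\omega_i(t)v_t$, so it is a stochastic matrix with positive diagonal.

The product of these matrices over a period is positive on the diagonal and on every edge. Some power of it, say the $d$-th, therefore has a positive column, and is a strict contraction in our norm. So the composition of $dn$ consecutive maps $\Phi_t$ sends every sufficiently small closed ball around $0$ into its interior.

Fix such a ball. By uniform convergence, the same is true of $dn$ steps of (3) when $L$ is large. For fixed $L$, it remains true for nearby channels, by continuity on a compact set. Hence $v$ stays as small as we wish for all time. By (3) and (9), $r_i/\bar r_i(t)$ is then close to a factor independent of $i$, which gives (10). ∎

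### B. The error exponent

Let $\rho>0$, $\kappa=\min\{\rho,1/\rho\}<1$, and $\gamma>1+\kappa$. For a function $h$ on $\mathbb Z_n$ with mean $\bar h$, put $T_h(k)=\sum_{l=1}^k(h(l)-\bar h)$. This is well defined on $\mathbb Z_n$.

**Lemma 6.** For every large prime $n$, there is a function $h$ on $\mathbb Z_n$ with $h(0)=0$ such that, for all $i$ and all $k\ne0$,
$$
\kappa\,h(k)<h(-k), \tag{11}
$$
$$
h(i)-h(i-k)<\gamma\,T_h(k). \tag{12}
$$

The proof is in Appendix B. Inequality (12) makes the cycle consistent, and (11) allows a channel to realize it.

**Proposition 1.** For every large prime $n$ and every $\omega\in(0,1/\gamma)$, there is a sequence of zero-cost channels with $\mathcal X=\mathbb Z_n$ that satisfies the hypotheses of Lemma 5. Along it, $C\to\log n$, and $\bar r_i(t)/\bar r_t(t)\le\omega^{1/\rho}$ for $i\ne t$.

*Proof:* Take $n>\gamma$ and $h$ from Lemma 6. For $b\ge0$, put $\tilde h(0)=0$ and $\tilde h(k)=Lh(k)+b$ for $k\neq0$. Define
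$$
U(k)=\gamma T_{\tilde h}(k)=\gamma LT_h(k)+\gamma bk/n\qquad(0\le k<n),
$$
and put $\omega_k=\mathrm e^{\rho(\tilde h(k)-U(k))}$ for $k\ne0$.

At $b=0$, every $\omega_k$ tends to $0$ as $L\to\infty$, by (12) with $i=k$. For fixed $L$, we have $\omega_1\to\infty$ as $b\to\infty$, because $n>\gamma$. So for large $L$ we can choose $b$ with $\max_k\omega_k=\omega$. Pass to a sequence of $L$ along which each $\omega_k$ converges.

Set
$$
\bar p_i(t)=\mathrm e^{-U(i-t)},\qquad\bar g_i(t)=\mathrm e^{-\rho\tilde h(i-t)}.
$$
Then (8) holds, because $U(k)-U(k-1)-\gamma\tilde h(k)$ does not depend on $k$. Also $\bar r_t(t)=1$, and $\bar r_i(t)=\omega_{i-t}^{1/\rho}$ for $i\neq t$.

We now define the channel. Put $H(k)=\tilde h(k)-\rho^{-1}\log(1-\omega_k)$ for $k\ne0$, and
$$
\alpha_{ik}=\frac{\rho\,\{H(i-k)-\rho H(k-i)\}}{\rho^2-1}\qquad(i\ne k).
$$
These numbers satisfy $\alpha_{ik}/\rho+\alpha_{ki}=-H(i-k)$. By (11), $H(-k)-\kappa H(k)\to\infty$ for every $k\ne0$. Hence $\alpha_{ik}\to-\infty$, whether $\rho<1$ or $\rho>1$.

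Give each input a private output, with entry $1$ in $B$. Give each unordered pair $\{i,k\}$ an output with entry $\mathrm e^{\alpha_{ik}}$ in row $i$ and $\mathrm e^{\alpha_{ki}}$ in row $k$. All other entries are $0$. The sums $\sum_jB_{ij}^{1+\rho}$ are equal and tend to $1$. A common normalization, which does not affect (9), thus yields a channel. It tends to a noiseless channel, so $C\to\log n$.

Before normalization,
$$
g_i(p)=p_i^\rho+\sum_{k\ne i}\big(\mathrm e^{(1+1/\rho)\alpha_{ik}}p_i+\mathrm e^{-H(i-k)}p_k\big)^\rho .
$$
By symmetry, it suffices to check (9) at $t=0$. Let $p=\bar p(0)\mathrm e^v$. Dividing by $\bar g_i(0)$ multiplies each base of a $\rho$-th power by $\mathrm e^{\tilde h(i)}$. The resulting terms are as follows.

- The term $\mathrm e^{\tilde h(i)}p_i$ equals $\omega_i^{1/\rho}\mathrm e^{v_i}$ for $i\neq0$, and $\mathrm e^{v_0}$ for $i=0$. It is bounded, so the terms containing $\alpha_{ik}$ vanish in the limit.
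- For $k=0\ne i$, the term $\mathrm e^{\tilde h(i)-H(i)}p_0$ equals $(1-\omega_i)^{1/\rho}\mathrm e^{v_0}$.
- For $k\notin\{0,i\}$, we have $\tilde h(i)-H(i-k)-U(k)\le L\{h(i)-h(i-k)-\gamma T_h(k)\}$, which tends to $-\infty$ by (12).

Thus (9) holds with $\omega_t(t)=0$ and $\omega_i(t)=\lim\omega_{i-t}$ for $i\ne t$. Some $k\ne0$ has $\lim\omega_k=\omega$, so all edges $i\to i-k$ are present. Since $n$ is prime, $0$ is reachable from every input. ∎

### C. The strong converse exponent

Let $s=-\rho\in(0,1)$ and $\gamma>1$. Here the cycle needs auxiliary inputs. At each time, they keep $Z_j$ large on the outputs that must not influence the update.

**Lemma 7.** There are a prime $n$, a number $H>0$, and a finite family of pairs $(u_i,m_i)$, $i\in\mathcal X$, of real functions on $\mathbb Z_n$, with the following properties. The family is closed under time shifts, and the inputs in $\mathbb Z_n\subset\mathcal X$ are the shifts of one pair. With $\Lambda=(1-s)H+2$:

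(a) $u_i(t+1)=u_i(t)+\gamma(m_i(t)-3)$ and $m_i(t+1)\le m_i(t)+1$. Each $m_i$ has minimum $0$ and maximum $H$.

(b) $u_t(t)=\Lambda$ and $m_t(t)=0$, while $u_i(t)<\Lambda$ for $i\ne t$.

(c) $u_i(t)+s\,m_i(t)<0$ whenever $m_i(t)>0$.

(d) For distinct $j,t\in\mathbb Z_n$, there is an input $k$ with $m_k(j)>0$ and $u_k(t)+s\,m_k(j)>\max_i\{m_i(j)-m_i(t)\}$.

The proof is in Appendix C.

**Proposition 2.** There is a sequence of zero-cost channels that satisfies the hypotheses of Lemma 5, with $\bar r_i(t)/\bar r_t(t)\to0$ for $i\ne t$. Along it, $s\,\mathrm e^{2sL}I_\rho$ converges uniformly to a continuous function $G$ that vanishes at point masses and has a positive maximum.

*Proof:* Set $\bar p_i(t)=\mathrm e^{Lu_i(t)}$ and $\bar g_i(t)=\mathrm e^{Lsm_i(t)}$. Then (8) follows from (a). By (c),
$$
u_i(t)+m_i(t)<(1-s)H\qquad\text{whenever }m_i(t)>0. \tag{13}
$$
Together with (b), this shows that $\bar r_i(t)/\bar r_t(t)=\mathrm e^{L(u_i(t)+m_i(t)-\Lambda)}\to0$ for $i\ne t$.

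Let $b_i=\min_t\{u_i(t)+m_i(t)\}$ and $\omega=1/(2\gamma)$. Put $\omega_i(t)=\omega$ at the minimizing times, and $\omega_i(t)=0$ otherwise. If $m_i(t)=0$, then (a) gives $u_i(t+1)+m_i(t+1)<u_i(t)$. So $m_i(t)>0$ at every minimizing time, and $b_i<(1-s)H$ by (13).

Every input has an edge into $\mathbb Z_n$. By (b), input $0$ has an edge to some $k\ne0$, so all edges $t\to t+k$ are present. Thus $0$ is reachable from every input.

We take $B_{ij}=w_j^{1/(1-s)}a_{ij}$, so that
$$
g_i(p)=\sum_jw_j\,a_{ij}\,Y_j^{-s},\qquad Y_j=\sum_kp_ka_{kj}.
$$
There are three kinds of outputs, and entries not listed are $0$.

- For each $j\in\mathbb Z_n$, a *clock* output has $w_j=1$ and $a_{jj}=\mathrm e^{-L\Lambda}$. It has $a_{ij}=(1-\omega_i(j))\mathrm e^{Lsm_i(j)}$ whenever $m_i(j)>0$.
- One *erasure* output has weight $\mathrm e^{Ls\Lambda}$ and entry $1$ in every row.
- For each input $i$, a *private* output has weight $\omega\mathrm e^{Lsb_i}$ and entry $1$ in row $i$.

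Let $p=\bar p(t)\mathrm e^v$. The contributions of the outputs to $g_i(p)/\bar g_i(t)$ have the following limits.

- Clock $t$ has $Y_t\to\mathrm e^{v_t}$, by (b) and (c). It contributes $(1-\omega_i(t))\mathrm e^{-sv_t}$ if $m_i(t)>0$, and $0$ otherwise.
- For a clock $j\ne t$, take $k$ from (d). The contribution is $O(\mathrm e^{Ls\{m_i(j)-m_i(t)-u_k(t)-sm_k(j)\}})$, which tends to $0$.
- The erasure output has $Y=\mathrm e^{L\Lambda}(\mathrm e^{v_t}+o(1))$, by (b). It contributes $\mathrm e^{-sv_t}$ if $m_i(t)=0$, and $0$ otherwise.
- The private output contributes $\omega_i(t)\mathrm e^{-sv_i}$.

Their sum is the limit required in (9).

The channel is $W(j|i)=w_ja_{ij}^{1-s}/N_i$, where $N_i$ normalizes row $i$. Put $\beta=\mathrm e^{-2sL}$. Then $N_i=\mathrm e^{Ls\Lambda}(1+O(\beta))$. Normalization therefore multiplies every $g_i$ by $\mathrm e^{-Ls\Lambda}(1+o(1))$, and we absorb the common factor into $\bar g$.

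For the outputs other than the erasure, $W(j|i)=\beta(z_{ij}+o(1))$. Here $z_{ij}\geq0$, and $z_{ij}>0$ exactly when $j$ is a clock and $m_i(j)=H$. Expanding the erasure term to first order gives, uniformly in $P$,
$$
F(P)=1+\beta\,(G(P)+o(1)),\qquad
G(P)=\sum_j\Big\{\Big(\sum_iP_iz_{ij}^{1/(1-s)}\Big)^{1-s}-\sum_iP_iz_{ij}\Big\}.
$$
The function $G$ vanishes at point masses. By (a) and shift invariance, every clock column of $z$ has both zero and positive entries. So $G$ is positive at the uniform distribution. Since $sI_\rho=\log F$, the claim follows. ∎

### D. The threshold

*Proof of Theorem 2:* First let $\rho>0$. With zero cost, $F(P)\ge(\max_iP_i)^{1+\rho}$, so
$$
I_\rho(P)\le-\frac{1+\rho}{\rho}\log\max_iP_i .
$$
In Proposition 1, choose $n$ with $\log n>2/\delta$, then $\omega$ small, and then $L$ large. By (10), we obtain $C>1/\delta$ and $I_\rho(q_X^{[t]})\le\delta/2$ for all $t$.

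Next let $\rho<0$. By (10) and Proposition 2, $q_X^{[t]}$ approaches a point mass as $L\to\infty$, uniformly in $t$. So for large $L$ we have $C>0$ and $I_\rho(q_X^{[t]})\le\delta C/2$ for all $t$.

In both cases, perturb the channel slightly so that all its entries are positive. Inequality (10) persists, and $I_\rho(P)$ is jointly continuous in $P$ and $W$. The claimed bounds therefore hold on an open set of initial inputs.

Choose a rational input $p$ in this set. Replace each letter $i$ by a number of identical copies proportional to $p_i$. Copies have the same $g_i$, so their total masses follow the original iteration (3). The quantities $S$, $I_\rho(q_X)$ and $C$ are unchanged, and the uniform input now corresponds to $p$. Lemma 1 gives the bound on $\log S^{[t]}$. ∎

**Corollary 1.** Let $\rho\in(-1,0)\cup(0,\infty)$ and $\gamma>1$. Then $\log S^{[t]}\to C$ for every channel, cost and admissible $\pi^{[0]}$ if and only if $\gamma\le\gamma^*(\rho)$ and $\gamma<2$. In particular, for $\rho>0$, Algorithm 3 of [6] with $\lambda=-\rho$ has this property if and only if $\rho<1$.

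*Proof:* By Theorems 1 and 2, it remains to exclude $\gamma\ge2$. Take the binary symmetric channel with crossover probability $1/4$ and zero cost. A symmetric backward channel, with $\pi_{00}=\pi_{11}=a$, stays symmetric, and
$$
S=2\Big\{\tfrac34a^{-\rho}+\tfrac14(1-a)^{-\rho}\Big\}^{-1/\rho}.
$$
This is strictly unimodal in $y=\log\frac a{1-a}$, with its maximum at $y^*=\frac{\log3}{1+\rho}$. By (2), $y'-y^*=(1-\gamma)(y-y^*)$. So if $\gamma\ge2$ and $y^{[0]}\ne y^*$, then $S^{[t]}$ stays bounded away from $K$. ∎

## V. The lossy source-coding strong converse exponent

Consider a source $P_X$, a distortion measure $d$, and $-1<\rho<0$. Put $s=1+\rho$. For a reproduction distribution $p$, let $Y_x=\sum_yp(y)\mathrm e^{-\nu d(x,y)}$. By [6], the strong converse exponent is obtained from the maximum over $p$ of
$$
E_{0,\rm s}^{(\rho,\nu)}(p|P_X)=\log\sum_xP_X(x)Y_x^{1-s}.
$$
Arimoto's algorithm for this problem [6, Algorithm 10] is the case $\gamma=1$ of
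$$
p'(y)\propto p(y)\Big\{\sum_xP_X(x)\,\mathrm e^{-\nu d(x,y)}\,Y_x^{-s}\Big\}^{\gamma/s}. \tag{14}
$$

**Corollary 2.** Let $-1<\rho<0$, $\nu>0$ and $\gamma>1$. There are a finite source and a finite distortion measure for which (14), started from the uniform distribution, keeps $E_{0,\rm s}^{(\rho,\nu)}$ bounded away from its maximum.

*Proof:* Take the positive matrix $B$ given by Theorem 2 for the slope $-s$ and $\delta=1/2$. Let its outputs be the source letters, and its inputs the reproduction letters. With $M_j=\max_iB_{ij}$, put
$$
d(j,i)=\nu^{-1}\log(M_j/B_{ij}),\qquad P_X(j)\propto M_j^{1-s}.
$$
Then (14) coincides with (3) for the slope $-s$, and $E_{0,\rm s}^{(\rho,\nu)}$ equals $\log F$ up to an additive constant. For a distribution $p$, Jensen's inequality gives $F(p)^{1/s}\le\sum_ip_ig_i^{1/s}=S$. Hence $\log F(p^{[t]})\le sC/2$, whereas $\max\log F=sC>0$. ∎

## Appendix A. Proof of Lemma 4

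Put $f_j=Z_j(p)^{1+\rho}$, $f_{\max}=\max_jf_j$, and $\varphi_j=\log(f_j/Q_j)$. By (1) and (6),
$$
x_i^{1+\rho}\doteq\xi_{ij}\,\mathrm e^{-\varphi_j}. \tag{15}
$$
Hence $Z_j(p')\doteq Z_j(p)\,\mathrm E_j[x^\gamma]\doteq Z_j(p)\,\mathrm e^{-\theta\varphi_j}\mathrm E_j[\xi^\theta]$, that is,
$$
\log f_j'=\log f_j-\gamma\varphi_j+(1+\rho)\log\mathrm E_j[\xi^\theta]+O(\varepsilon^t).
$$

Call a sequence of times $t\to\infty$ *$j$-good* if $Q_j$ is bounded away from $0$ along it. By Lemma 3(c), every fixed shift of such a sequence is $j$-good, with the same lower limit of $Q_j$. By Lemma 3(a) and (c), $\varphi_j'=-\varepsilon\varphi_j+o(1)$ along it. Thus, for each fixed $l$,
$$
\varphi_j^{[t]}=(-\varepsilon)^l\varphi_j^{[t-l]}+o(1)\qquad\text{along every $j$-good sequence.} \tag{16}
$$

Since $g_i(p)=O(f_{\max}^{\rho/(1+\rho)})$, (6) shows that $x_i^{1+\rho}f_{\max}$ is bounded away from $0$. Averaging (15) under $\mathrm E_j$ then gives a constant $c_2>0$ such that
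$$
Q_j\ge c_2f_j/f_{\max}. \tag{17}
$$

Suppose that $f_{\max}$ is unbounded. Take times at which it sets a new record and is attained by one fixed $j$. They are $j$-good by (17). Since $Q_j\le K$, (16) with $l=2$ gives
$$
\log f_{\max}^{[t]}\le\varepsilon^2\log f^{[t]}_{\max}+O(1).
$$
This is impossible, because $\varepsilon<1$. So $f_{\max}$ is bounded. Every row of $B$ is nonzero, so $p^{[t]}$ is bounded too.

Along a $j$-good sequence, $\limsup\varphi_j^{[t-l]}$ is now bounded above by a constant independent of $l$. Letting $l\to\infty$ through even values in (16) gives $\limsup\varphi_j^{[t]}\le0$. Odd values give $\liminf\varphi_j^{[t]}\ge0$. Hence $\varphi_j\to0$ along it.

Along times with $Q_j\to0$, (17) gives $f_j\to0$. Therefore $f_j-Q_j\to0$ along the whole sequence, and $F(p^{[t]})\to S_\infty$.

Finally, consider times along which $r_i$ is bounded away from $0$. On a subsequence, some $q_{ij}$ is bounded away from $0$. There $x_i\to1$, by (15), Lemma 3(b), and $\varphi_j\to0$. It follows that $(r_i-p_i)^+\to0$ for each $i$, which proves the last claim. ∎

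## Appendix B. Proof of Lemma 6

Choose $\sigma$ with $\kappa<\sigma<\min\{1,\gamma-1\}$. Put $\psi(k)=1-(-\sigma)^k$ for $k\ge0$. Then $1-\sigma^2\le\psi(k)\le1+\sigma$ for $k\ge1$, and
$$
\psi(a+b)-\psi(a)=(-\sigma)^a\psi(b). \tag{18}
$$
Define $h_0$ on $\mathbb Z$ by $h_0(k)=\psi(k)$ and $h_0(-k)=\sigma\psi(k)$ for $k\ge0$. We claim that
$$
-\sigma\psi(k)\le h_0(i+k)-h_0(i)\le\psi(k)\qquad(i\in\mathbb Z,\ k\ge1). \tag{19}
$$
If $i\ge0$ or $i+k\le0$, then by (18) the difference is $\psi(k)$ times a nonnegative integer power of $-\sigma$. Otherwise it equals $\psi(b)-\sigma\psi(a)$, where $a,b\ge1$ and $a+b=k$. In that case (18) gives $\psi(k)\ge\psi(b)-\sigma\psi(a)$ and $\psi(k)\ge\psi(a)-\sigma\psi(b)$. These imply (19).

Let $n'=(n-1)/2$ and $N=\lfloor n^{2/3}\rfloor$. For $|k|\le n'$, put
$$
h(k)=h_0(k)-(1-\sigma)\min\{1,k^+/N\}.
$$
All estimates below are uniform in $i$ and $k$ as $n\to\infty$.

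For $1\le k\le n'$, we have $h(-k)=\sigma\psi(k)$ and $\sigma\psi(k)-o(1)\le h(k)\le\psi(k)$. The lower bound holds because $k/N=o(1)$ for $k\le\sqrt n$, and $\psi(k)=1+o(1)$ for $k>\sqrt n$. Since $\kappa<\sigma<1$, (11) follows for both signs of $k$.

Summation gives $\bar h=\sigma+\eta$, where $\eta=(1-\sigma)N/(2n)+O(1/n)$. For $1\le k\le n'$, it also gives
$$
T_h(-k)=\frac{\sigma\psi(k)}{1+\sigma}+k\eta,\qquad T_h(k)=\frac{\sigma\psi(k)}{1+\sigma}+J(k),
$$
where
$$
J(k)=(1-\sigma)\sum_{l=1}^k(1-l/N)^+-k\eta .
$$
The function $J$ is concave. It satisfies $J(1)\to1-\sigma$, $J(\lfloor\sqrt n\rfloor)\sim(1-\sigma)\sqrt n$, and $J(n')\sim(1-\sigma)N/4$.

For $\sqrt n<k\le n'$, both $T_h(k)$ and $T_h(-k)$ therefore tend to infinity. Since $h$ is bounded, (12) holds for $\pm k$.

For $1\le k\le\sqrt n$, we have $J(k)\ge1-\sigma-o(1)$. Using $\psi(k)\le1+\sigma$, we obtain
$$
T_h(k)\ge\frac{\psi(k)}{1+\sigma}-o(1),\qquad T_h(-k)\ge\frac{\sigma\psi(k)}{1+\sigma}.
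$$
For these $k$, (19) holds for $h$ on $\mathbb Z_n$ up to $o(1)$. Indeed, if the arc from $i$ to $i+k$ does not pass from $n'$ to $-n'$, then $h-h_0$ changes along it by at most $k/N$. If it does, then $h=\sigma+o(1)$ at both ends. Since $\gamma>1+\sigma$ and $\psi(k)\ge1-\sigma^2$, (12) again holds for $\pm k$. ∎

## Appendix C. Proof of Lemma 7

Put $\zeta(k)=\sum_{l=1}^{\min\{k,N\}}1/l$ and $H=\zeta(N)$. Fix $N$ so large that
$$
(\gamma-1)H>3\gamma+2. \tag{20}
$$
In particular, $H>3$. Let $n$ be a large prime. We define one pair $(u,m)$ for each *type* $k\in\{0,\dots,n-1\}$. The family consists of all shifts of these pairs, and input $t\in\mathbb Z_n$ is type $0$ delayed by $t$.

*Definition of the pairs.* For $0\le t<n$, let $m(t)=\max\{m^{(1)}(t),m^{(2)}(t)\}$, where
$$
m^{(1)}(t)=\big(\zeta(\lceil k/2\rceil)-\zeta((k-t)\bmod n)\big)^+,\qquad
m^{(2)}(t)=\min\{H,(t-\tau)^+/N\}.
$$
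The function $m^{(1)}$ vanishes unless $k/2<t\le k$, and its sum is $\min\{\lceil k/2\rceil,N\}$.

The sum of $m$ is continuous in $\tau$. It exceeds $3n$ at $\tau=0$ and is below $3n$ at $\tau=n$. Choose $\tau\in[0,n]$ so that it equals $3n$. Since $3n\ge H(n-\tau-NH-1)$, we have $\tau\to\infty$ as $n\to\infty$, uniformly in $k$. Also,
$$
\sum_{t<\tau+NH}m(t)\le N+(NH+1)H. \tag{21}
$$
The right side is less than $3n$, so $m$ attains $H$. Moreover, $m(0)=0$.

Set $u(0)=\Lambda$ for type $0$, and $u(0)=(1-s)\zeta(k)+1<\Lambda$ for type $k\ge1$. Define $u$ by the recursion in (a). It is periodic because $m$ has mean $3$.

*Properties (a) and (d).* We claim that
$$
m(j)-m(t)\le\zeta((j-t)\bmod n). \tag{22}
$$
For $m^{(1)}$, this holds because $\zeta$ is nondecreasing and subadditive. The function $m^{(2)}$ is nondecreasing on $[0,n-1]$, and over a distance $l\ge1$ it increases by at most $\min\{H,l/N\}\le\zeta(l)$. The bound passes to the maximum of the two functions. Taking $j=t+1$ completes (a).

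For (d), shift time so that $t=0$ and $1\le j<n$, and take the type $k=j$. Then $m(k)\ge\zeta(\lceil k/2\rceil)\ge\max\{1,\zeta(k)-1\}$, so
$$
u(0)+s\,m(k)\ge\zeta(k)+1-s>\zeta(k).
$$
Together with (22), this is (d).

*Properties (b) and (c).* Since $s<\gamma$, we have
$$
u(t)+s\,m(t)\le u(0)-3\gamma t+\gamma\sum_{l\le t}m(l). \tag{23}
$$
There are three ranges of $t\in\{1,\dots,n-1\}$.

- If $t\le\tau$, then $m=m^{(1)}$ on $[0,t]$, and the sum in (23) is at most $t$. So $u(t)+sm(t)\le u(0)-2t$. If also $m(t)>0$, then $k\ge1$ and $2t\ge k+1>u(0)$, so this bound is negative.
- If $\tau<t<\tau+NH$, the right side of (23) is negative for large $n$, by (21) and $\tau\to\infty$.
- If $t\ge\tau+NH$, then $m=H>3$ on $[t,n-1]$. So $u(t)\le u(n-1)=u(0)-\gamma(H-3)$. By (20), $u(t)+sH\le3\gamma+2-(\gamma-1)H<0$.

This proves (c). In every range $u(t)<u(0)$, which proves (b). ∎

## References

[1] S. Arimoto, "An algorithm for computing the capacity of arbitrary discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 18, no. 1, 1972.

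[2] R. E. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 18, no. 4, 1972.

[3] S. Arimoto, "Computation of random coding exponent functions," *IEEE Trans. Inf. Theory*, vol. 22, no. 6, 1976.

[4] S. Tridenski and R. Zamir, "Channel input adaptation via natural type selection," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[5] S. Tridenski, A. Somekh-Baruch, and R. Zamir, "Proof of convergence for correct-decoding exponent computation," arXiv:2001.05711, 2020.

[6] Y. Jitsumatsu and Y. Oohama, "Algorithm families for computing information-theoretic forms of strong converse exponents in channel coding and lossy source coding," arXiv:2205.06027, 2022.

[7] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

[8] G. Matz and P. Duhamel, "Information geometric formulation and interpretation of accelerated Blahut–Arimoto-type algorithms," in *Proc. IEEE Information Theory Workshop*, 2004.

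[9] N. Ramakrishnan, R. Iten, V. B. Scholz, and M. Berta, "Computing quantum channel capacities," *IEEE Trans. Inf. Theory*, vol. 67, no. 2, 2021.

[10] Y. Yu, "Squeezing the Arimoto–Blahut algorithm for faster convergence," arXiv:0906.3849, 2009.

[11] C.-N. Chu and Y.-H. Li, "Multiplicative gradient method for log-homogeneous optimization: A unified mirror-descent framework," arXiv:2610.16335, 2026.

[12] A. Kamatsuka, K. Kazama, and T. Yoshida, "Alternating optimization approach for computing α-mutual information and α-capacity," arXiv:2404.10950, 2024.

[13] A. N. Iusem, "Convergence analysis for a multiplicatively relaxed EM algorithm," *Math. Methods Appl. Sci.*, vol. 14, 1991.

[14] R. Badeau, N. Bertin, and E. Vincent, "Stability analysis of multiplicative update algorithms and application to nonnegative matrix factorization," *IEEE Trans. Neural Netw.*, vol. 21, no. 12, 2010.

[15] C. Févotte and J. Idier, "Algorithms for nonnegative matrix factorization with the β-divergence," *Neural Computation*, vol. 23, 2011.

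[16] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[17] "When does BDRS converge? Counterexamples and convergence theorems for matrix scaling and optimal transport," arXiv:2612.15340, 2026.
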